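# Exact Worst-case Convergence of Binarized Context-tree Weighting

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work determines the leading term of the worst-case $L_1$-distance between the binarized context-tree weighting ($\overline{\text{CTW}}$) and frequency estimates computed from $n$ symbols of $k\ge2$ bits each. Vellambi and Hutter found the order of this distance. We show that it equals $(1+o(1))\,\kappa_k\sqrt{\log(n/2^k)/n}$ as $n/2^k\to\infty$, uniformly in $k$. The constant $\kappa_k$ is the value of an explicit finite-dimensional optimization problem and satisfies $2^{k/2}-1\le\kappa_k\le\sqrt{2^k-k-1}$, with equality on the right for $k=2,3$. The same formula gives the worst-case expected error of $\overline{\text{CTW}}$ over i.i.d. sources. For relative entropy, the exact constant is $(2^k-k-1)/2$ for every $k\ge2$.**

## I. Introduction

Context-tree weighting (CTW) [1] predicts a bit by averaging Krichevsky-Trofimov (KT) estimates [2] over all context trees of bounded depth. Large alphabets can be handled by writing each symbol as a string of bits and running one binary predictor per bit [3], [4]. Veness et al. [5] used such a factored predictor to estimate stationary distributions in reinforcement learning. In that application, the accuracy of the final estimate matters more than the cumulative redundancy.

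Vellambi and Hutter [6] studied this accuracy through $\Delta_{k,n}$, the largest $L_1$-distance between the $\overline{\text{CTW}}$ and frequency estimates over all sequences of $n$ symbols from $\{0,1\}^k$. For any source, the errors of the two estimators differ by at most $\Delta_{k,n}$. For fixed $k\ge2$, their lower and upper bounds on $\Delta_{k,n}$ are multiples of $\sqrt{\log n/n}$ with constants

$$2^{k/2-1}\qquad\text{and}\qquad\frac{2^{(k-1)/2}-1}{\sqrt2-1}.\tag{1}$$

The second constant results from unrolling the recursion in [6, Thm. 1], and is smaller than the one stated in [6, Cor. 1]. The two constants agree only for $k=2$, and their ratio tends to $2+\sqrt2$. The recursion already contains a logarithm of the form $\log(n/2^k)$, but the lower bound does not address alphabets that grow with $n$.

To our knowledge, (1) has not been improved. Later work on Bayesian context trees [7], [8] gives cumulative regret bounds and posterior limit theorems for a fixed source. It is also known that consistent model selection inflates worst-case risk, because small perturbations of a simple model go undetected [9], [10]. The same mechanism is at work here, and our task is to find the largest perturbation that all $k$ predictors overlook simultaneously.

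Let $N_k:=2^k-k-1$. The results are as follows.

- For $n\ge2^k$, we have $n\Delta_{k,n}^2\le N_k\log(n/2^k)+6\cdot2^k$. This follows from a relative entropy bound whose leading constant is optimal for every $k\ge2$.
- Whenever $n/2^k\to\infty$, with $k\ge2$ fixed or growing, $\Delta_{k,n}\sim\kappa_k\sqrt{\log(n/2^k)/n}$. Here $\kappa_k$ is given by Definition 3, and
$$2^k-2^{\lfloor k/2\rfloor}-2^{\lfloor(k-1)/2\rfloor}\le\kappa_k^2\le2^k-k-1.\tag{2}$$
- The worst-case expected $L_1$-error over i.i.d. sources has the same asymptotics. Thus random data already produce the full worst-case distance.

The table compares the rounded constants. We do not obtain a closed form for $\kappa_k$ when $k\ge4$, but (2) locates it in an interval of length less than one.

| $k$ | Range given by (1) | Range given by (2) |
|---|---|---|
| 3 | 1.41 to 2.41 | exactly 2 |
| 4 | 2 to 4.41 | 3.16 to 3.32 |
| 8 | 8 to 24.90 | 15.23 to 15.72 |
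| 16 | 128 to 434.6 | 255.2 to 256.0 |

The lower bound in [6] perturbs the uniform distribution by the parity function, which affects only the last of the $k$ predictors. Our construction builds on that example. It keeps a $\pm1$-valued perturbation, but changes the base distribution so that the perturbation is shared among many predictors in the right proportions.

Section II fixes notation and defines $\kappa_k$, and Section III recalls the estimator. Section IV analyzes the weights of the trees. Section V states and proves the main results.

## II. Notation and Definitions

Logarithms are natural. We write $D(\cdot\|\cdot)$ for relative entropy, $d(\cdot\|\cdot)$ for its Bernoulli version, and $\mathsf e$ for the empty string. Pinsker's inequality is used in the form $\|P-Q\|_1^2\le2D(P\|Q)$. We put $\lambda:=n/2^k$ and, when $\lambda\ge1$,

$$L:=\log\lambda,\qquad\epsilon:=\sqrt{L/n}.$$

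Quantities concerning the $\ell^{\text{th}}$ bit are said to be at *level* $\ell$, and the level is usually suppressed. A *node* at level $\ell$ is a binary string of length at most $\ell-1$. A *full context* is a node of length $\ell-1$, and is always denoted by $c$. For $M:\{0,1\}^k\to\mathbb R$, a node $a$ and a bit $\beta$, let

$$M_a(\beta):=\sum_{z:\ z_{1:\ell-1}\text{ ends in }a,\ z_\ell=\beta}M(z),\qquad M_a:=M_a(0)+M_a(1).$$

*Definition 1:* A *context tree* at level $\ell$ is a set $T$ of nodes such that every full context $c$ has exactly one suffix $T(c)$ in $T$. Its elements are called *leaves*. The set of such trees is $\mathcal T_{\ell-1}$, and $T^*:=\{0,1\}^{\ell-1}$ is the complete tree. A node $a$ is *below* a tree $S$ if it has a suffix $S(a)\in S$, possibly $a$ itself. We write $T\succeq S$ if every leaf of $T$ is below $S$.

*Definition 2:* Let $\mathbf S=(S_1,\dots,S_k)$ with $S_\ell\in\mathcal T_{\ell-1}$. A *tree distribution* $W$ on $\mathbf S$ generates a symbol bit by bit. Its $\ell^{\text{th}}$ bit is $1$ with probability $w_s$, where $s\in S_\ell$ is a suffix of the preceding bits. For $a$ below $S_\ell$, set $w_a:=w_{S_\ell(a)}$.

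Given such a $W$ and a function $\nu:\{0,1\}^k\to\mathbb R$ with sum zero, define for $a$ below $S_\ell$

$$\xi_a:=\nu_a(1)-w_a\nu_a,\qquad\mathcal E_a:=\frac{\xi_a^2}{W_aw_a(1-w_a)},$$

the latter whenever its denominator is positive.

*Definition 3:* The triple $(\mathbf S,W,\nu)$ is *admissible* if all parameters of $W$ lie in $(0,1)$ and, at every level $\ell$,

$$\sum_{a\in T}\mathcal E_a\le|T|-|S_\ell|\qquad\text{for all }T\succeq S_\ell.\tag{3}$$

The constant $\kappa_k$ is the supremum of $\|\nu\|_1$ over all admissible triples.

Informally, (3) says that on data with frequencies $W+\epsilon\nu$, no refinement of $S_\ell$ improves the fit enough to pay for its extra leaves. Taking $T=S_\ell$ shows that $\xi_s=0$ for all $s\in S_\ell$.

*Remark 1:* Each $\xi_a$ is the sum of $\xi_c$ over the full contexts ending in $a$. The recursion

$$\nu_c(1)=w_c\nu_c+\xi_c,\qquad\nu_c(0)=(1-w_c)\nu_c-\xi_c,$$

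started from total mass zero, shows that every array $(\xi_c)$ comes from exactly one $\nu$. This $\nu$ is continuous in $(w,\xi)$, even where some parameters equal $0$ or $1$.

Suppose now that $W>0$ and $\nu=gW$. For a prefix $y$, let $\Phi(y)$ be its $W$-probability times $\operatorname{Var}_W(g\mid y)$. Direct calculation and the law of total variance give

$$\xi_c=W_cw_c(1-w_c)\big(\mathbb E[g|c1]-\mathbb E[g|c0]\big),\qquad\mathcal E_c=\Phi(c)-\Phi(c0)-\Phi(c1).\tag{4}$$

Summing over the full contexts of all levels yields

$$\sum_c\mathcal E_c=\sum_z\frac{\nu(z)^2}{W(z)}.\tag{5}$$

This is Parseval's identity for the unbalanced Haar basis [11].

*Remark 2:* Condition (3) holds at level $\ell$ if, for some $m\ge1$:

- $S_\ell=\{0,1\}^{\ell-1-m}$;
- flipping the first bit of $c$ changes the sign of $\xi_c$; and
- $\mathcal E_c\le1-2^{-m}$ for every full context $c$.

Indeed, $\xi_a$ then vanishes unless $a$ is a full context. Suppose that $T$ has $t$ leaves below a given $s\in S_\ell$. If all of them are full contexts, they contribute at most $2^m-1=t-1$ to (3). Otherwise, at most $t-1$ of them contribute, each less than one.

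*Example 1:* Let $k=3$ and $S_\ell=\{\mathsf e\}$ for all $\ell$. Let $W$ have independent bits with parameters $\frac12,\frac12,\frac14$, and let $\nu(z)=2(-1)^{z_1+z_2+z_3}W(z)$. By (4), $\mathcal E_c$ equals $0,\frac12,\frac34$ at levels $1,2,3$, respectively. The triple is admissible by Remark 2, so $\kappa_3\ge2$. ■

## III. The Binarized CTW Estimator

Fix a sequence of $n$ symbols, and let $\hat P$ be its frequency estimate. At each level, put

$$n_a(\beta):=n\hat P_a(\beta),\quad n_a:=n\hat P_a,\quad\theta_a:=\frac{n_a(1)}{n_a},\quad\tilde\theta_a:=\frac{n_a(1)+\frac12}{n_a+1},$$

with $\theta_a:=\frac12$ if $n_a=0$. The log-loss of a parameter $t$ at node $a$ is $-n_a(1)\log t-n_a(0)\log(1-t)$. Let $H_a$ and $\tilde H_a$ be its values at $\theta_a$ and $\tilde\theta_a$. The KT code length and its regret are

$$J_a:=-\log\frac{\Gamma(n_a(0)+\frac12)\,\Gamma(n_a(1)+\frac12)}{\pi\,n_a!},\qquad R_a:=J_a-H_a.$$

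All four quantities vanish when $n_a=0$. Their sums over the leaves of $T$ are denoted by $H(T)$, $\tilde H(T)$, $J(T)$ and $R(T)$. The log-loss of $t$ equals $H_a+n_ad(\theta_a\|t)$, and therefore

$$H(S)-H(T)=\sum_{a\in T}n_a\,d(\theta_a\|\theta_{S(a)})\qquad\text{for }T\succeq S.\tag{6}$$

The CTW prior is $\omega_T:=2^{-(|T|-1)-|T\setminus T^*|}$, which sums to one over $\mathcal T_{\ell-1}$ [1]. The posterior weights and the resulting predictions are

$$\Lambda_T:=\frac{\omega_Te^{-J(T)}}{\sum_U\omega_Ue^{-J(U)}},\qquad q_c:=\sum_T\Lambda_T\,\tilde\theta_{T(c)}.\tag{7}$$

The $\overline{\text{CTW}}$ estimate of [6] is the distribution $Q$ on $\{0,1\}^k$ under which a prefix $c$ is followed by $1$ with probability $q_c$. We study

$$\Delta_{k,n}:=\max\|\hat P-Q\|_1,\qquad\mathsf R_{k,n}:=\sup_P\mathbb E_P\|P-Q\|_1.$$

The maximum is over all sequences, and $\mathbb E_P$ refers to $n$ i.i.d. samples from $P$. Since $\mathbb E_P\|\hat P-P\|_1\le\sum_z\sqrt{P(z)/n}\le\lambda^{-1/2}$,

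$$\mathsf R_{k,n}\le\Delta_{k,n}+\lambda^{-1/2}.\tag{8}$$

## IV. Controlling the Contributions of Trees

We first bound the posterior average of the log-loss on an arbitrary sequence. We then show that the estimator ignores admissible perturbations. The first pair of inequalities below is a standard KT bound (cf. [1], [2]).

*Lemma 1:* If $m:=n_a\ge1$, then

$$\tfrac12\log m\le R_a\le\tfrac12\log m+1,\qquad H_a\le\tilde H_a\le J_a-\tfrac12\log(1+m/2).$$

*Proof:* Let $G(x):=\Gamma(x+\frac12)e^xx^{-x}$ and $\tilde G(x):=\Gamma(x+\frac12)e^x(x+\frac12)^{-x}$. The standard digamma bounds

$$\log x<\psi(x+\tfrac12)<\log(x+\tfrac12)-\frac1{2x+1}$$

show that $G$ increases from $\sqrt\pi$ to $\sqrt{2\pi}$ on $[0,\infty)$, and that $\tilde G$ decreases from $\sqrt\pi$. If $u,v$ are the two counts at $a$, then

$$e^{R_a}=\frac{\pi}{G(u)G(v)}\cdot\frac{m!\,e^m}{m^m},\qquad e^{J_a-\tilde H_a}=\frac{\pi}{\tilde G(u)\tilde G(v)}\cdot\frac{(m+1)!\,e^m}{(m+1)^{m+1}}.$$

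Stirling's bounds $\sqrt{2\pi m}\le m!\,e^mm^{-m}\le e\sqrt m$ place the first expression in $[\sqrt m,e\sqrt m]$. The second is at least $\sqrt{2\pi(m+1)}/e\ge\sqrt{1+m/2}$. Finally, $H_a\le\tilde H_a$ because $\theta_a$ minimizes the log-loss. ∎

Part (a) of the next lemma is a familiar property of exponential weights (cf. [12]). Part (b) also uses the fact that *every* tree has regret at least about $\frac12\log n$, which saves one parameter per level.

*Lemma 2:* (a) Let $U\in\mathcal F\subseteq\mathcal T_{\ell-1}$. The average of $J(T)$ under $\Lambda$ conditioned on $\mathcal F$ is at most $J(U)+\log(1/\omega_U)$.

(b) If $\lambda\ge1$, then

$$\sum_{\ell=1}^k\ \sum_{T\in\mathcal T_{\ell-1}}\Lambda_T\big(\tilde H(T)-H(T^*)\big)\le\tfrac12N_kL+3\cdot2^k.$$

*Proof:* The conditional average of $e^{J(T)}$ is

$$\frac{\sum_{T\in\mathcal F}\omega_T}{\sum_{T\in\mathcal F}\omega_Te^{-J(T)}}\le\frac{e^{J(U)}}{\omega_U},$$

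so (a) follows from Jensen's inequality.

For (b), let $K:=2^{\ell-1}$ and $j:=k-\ell+1$, so that $n/K=2^j\lambda\ge2$. For every $T$, we have $\prod_{a\in T}(1+n_a/2)\ge n/2\ge\lambda$. Lemma 1 and concavity of the logarithm therefore give

$$\tilde H(T)\le J(T)-\tfrac L2,\qquad J(T^*)\le H(T^*)+\tfrac K2\log(1+n/K)+K.$$

Apply (a) with $\mathcal F=\mathcal T_{\ell-1}$ and $U=T^*$. Using $\omega_{T^*}\ge2^{-K}$ and $1+n/K\le\frac32\,2^j\lambda$, we obtain

$$2\sum_T\Lambda_T\big(\tilde H(T)-H(T^*)\big)\le(K-1)L+K(2+\log6+j\log2).$$

Now sum over the levels, noting that $\sum(K-1)=N_k$, $\sum K\le2^k$, $\sum jK\le2^{k+1}$ and $2+\log24<6$. ∎

The next lemma converts errors in conditional probabilities to an $L_1$-error without losing a factor that depends on $k$.

*Lemma 3:* Let $W$ and $Q'$ have conditional probabilities $w_c\in[\gamma,1-\gamma]$ and $q'_c\in[0,1]$, where $\gamma>0$. Let $\sigma^2:=\sum_cW_c(q'_c-w_c)^2$, summed over all levels. Then $\|Q'-W\|_1\le C\sigma$, where $C$ depends only on $\gamma$.

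*Proof:* Call $c$ *far* if $|q'_c-w_c|>\gamma/2$. Obtain $Q''$ from $Q'$ by replacing $q'_c$ with $w_c$ at every far context. The chain rule and $d(w\|q)\le(w-q)^2/(q(1-q))$ give $D(W\|Q'')\le4\sigma^2/\gamma$. Hence $\|Q''-W\|_1\le\sigma\sqrt{8/\gamma}$.

Let $F$ be the set of symbols with a far prefix. Then $W(F)\le\min\{1,4\sigma^2/\gamma^2\}\le2\sigma/\gamma$. Since $Q'$ and $Q''$ agree outside $F$,

$$\|Q'-Q''\|_1\le2Q''(F)\le2W(F)+\|Q''-W\|_1.$$

The triangle inequality finishes the proof. ∎

*Definition 4:* For $\gamma>0$, an admissible triple is *$\gamma$-regular* if:

C1. $W(z)\ge\gamma2^{-k}$ and $\gamma|\nu(z)|\le2^{k/2}W(z)$ for all $z$;

C2. $W_s\ge\gamma$ and $\gamma\le w_s\le1-\gamma$ for all $\ell$ and $s\in S_\ell$; and

C3. $|w_{0a}-w_{1a}|\ge\gamma$ whenever the siblings $0a,1a$ both belong to some $S_\ell$.

*Remark 3:* Sibling leaves $0a,1a$ with equal parameters can be merged into $a$ without changing $W$ or $\nu$, and the triple stays admissible. To see this, note that $\xi_a=\xi_{0a}=\xi_{1a}=0$. The only new trees in (3) contain $a$, and splitting $a$ turns their constraints into old ones. The other constraints become weaker. After all possible merges, any admissible triple is $\gamma$-regular for some $\gamma>0$.

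*Lemma 4:* Given $\gamma>0$ and $\rho\in(0,1)$, there are constants $C,\lambda_0$, independent of $k$, with the following property. If $(\mathbf S,W,\nu)$ is $\gamma$-regular and $\lambda\ge\lambda_0$, then $P:=W+\rho\epsilon\nu$ is a distribution and

$$\mathbb E_P\|Q-W\|_1\le C\lambda^{-1/2}.$$

In particular, $\mathsf R_{k,n}\ge\rho\epsilon\|\nu\|_1-C\lambda^{-1/2}$.

*Proof:* Throughout, $C$ denotes constants depending only on $\gamma$ and $\rho$. Fix $\eta>0$ sufficiently small in terms of $\gamma$ and $\rho$. By C1, $|P/W-1|\le\gamma^{-1}\sqrt{L/\lambda}$, which is at most $\eta$ for large $\lambda_0$. Thus $P$ is a distribution.

*Step 1: Single nodes.* For a node $a$ below $S_\ell$, put

$$m_a:=nW_a\ge\gamma\lambda,\qquad Z_a:=\sum_\beta|n_a(\beta)-nP_a(\beta)|,\qquad\zeta_a:=1+\frac{Z_a^2}{m_a}.$$

The counts are binomial, so $\mathbb EZ_a^2\le2nP_a\le4m_a$ and $\mathbb E\zeta_a\le5$. With $A_a:=n_ad(\theta_a\|w_a)$, we claim that every sample satisfies

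$$A_a\le\tfrac\rho2L\mathcal E_a+C\zeta_a,\qquad R_a\ge\tfrac L2-C\zeta_a,\qquad m_a(\tilde\theta_a-w_a)^2\le C(L\mathcal E_a+\zeta_a).\tag{9}$$

Call $a$ *typical* if $Z_a\le\eta m_a$. In that case, each $n_a(\beta)$ is within a relative error $2\eta/\gamma$ of $nW_a(\beta)$. Let

$$X_a:=n_a(\theta_a-w_a)=(1-w_a)n_a(1)-w_an_a(0),$$

so that $|X_a-\rho n\epsilon\xi_a|\le Z_a$. For small $\eta$, Taylor's theorem and Young's inequality give

$$A_a\le\frac{\rho^{-1/2}X_a^2}{2m_aw_a(1-w_a)},\qquad X_a^2\le\rho^{-1/2}(\rho n\epsilon\xi_a)^2+CZ_a^2.$$

Since $(n\epsilon\xi_a)^2=Lm_aw_a(1-w_a)\mathcal E_a$, the first inequality in (9) follows. The third follows from the same bound on $X_a^2$ and from $|\tilde\theta_a-\theta_a|\le1/n_a$. The second follows from Lemma 1 and $n_a\ge\gamma\lambda/2$.

If $a$ is not typical, then $m_a\le C\zeta_a$ and $n_a\le2m_a+Z_a\le C\zeta_a$. In this case (9) follows from $A_a\le n_a\log(1/\gamma)$, $R_a\ge0$, $L\le m_a/\gamma$ and $|\tilde\theta_a-w_a|\le1$.

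*Step 2: Trees that refine $S_\ell$.* Fix a level, and write $S=S_\ell$. Let $\langle\cdot\rangle$ denote averaging under $\Lambda$ conditioned on $T\succeq S$. Let $\zeta$ be the sum of $\zeta_a$ over all nodes below $S$, so that $\mathbb E\zeta\le5\cdot2^\ell$.

Let $H_W$ be the total log-loss of the parameters of $W$ at this level. For $T\succeq S$,

$$J(T)-H_W=\sum_{a\in T}(R_a-A_a)\ge\tfrac L2|T|-\tfrac{\rho L}2(|T|-|S|)-C\zeta,$$

by (3) and (9). On the other hand, C2 implies $|S|\le1/\gamma$. Lemma 1 and $\log n=L+k\log2$ then give

$$J(S)-H_W+\log(1/\omega_S)\le\tfrac L2|S|+Ck.$$

Combining these two bounds with Lemma 2(a), and using $\rho<1$, we get

$$L\,\langle|T|-|S|\rangle\le C(k+\zeta).$$

Let $Q'$ have conditional probabilities $q'_c:=\langle\tilde\theta_{T(c)}\rangle$. By Jensen's inequality, (9) and (3),

$$n\sum_{c\in T^*}W_c(q'_c-w_c)^2\le\Big\langle\sum_{a\in T}m_a(\tilde\theta_a-w_a)^2\Big\rangle\le C(k+\zeta).$$

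Summed over the levels, the right side has expectation at most $C(k^2+2^k)\le C2^k$. Lemma 3 now gives $\mathbb E\|Q'-W\|_1\le C\lambda^{-1/2}$.

*Step 3: The remaining trees.* Let $\pi_\ell$ be the total posterior weight of the trees $T\not\succeq S$. Such a tree has a leaf $a$ that is a proper suffix of a leaf of $S$. Hence $a$ is a suffix of two sibling leaves $s,s'\in S$.

Suppose that all leaves of $S$ are typical. Then $n_s,n_{s'}\ge\gamma n/2$ and $|\theta_s-\theta_{s'}|\ge\gamma/2$, by C2 and C3. By (6), convexity of $d$ and Pinsker's inequality,

$$H(T)-H(T^*)\ge n_sd(\theta_s\|\theta_a)+n_{s'}d(\theta_{s'}\|\theta_a)\ge n/C.$$

By Markov's inequality for $Z_s^2$ and C2, some leaf of $S$ fails to be typical with probability at most $C/n$. Every tree satisfies $\tilde H(T)\ge H(T)\ge H(T^*)$, so Lemma 2(b) yields

$$\mathbb E\sum_\ell\pi_\ell\le\frac{Ck}n+\frac Cn\big(N_kL+2^k\big)\le C\lambda^{-1/2}.$$

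Finally, $|q_c-q'_c|\le\pi_\ell$ at level $\ell$. Coupling $Q$ and $Q'$ bit by bit gives $\|Q-Q'\|_1\le2\sum_\ell\pi_\ell$. Together with Step 2, this proves the lemma. ∎

## V. New Results

We begin with a bound for every sequence. The levels are added in relative entropy before passing to $L_1$, whereas the recursion of [6] adds their $L_1$-errors.

*Theorem 1 (Upper Bound):* For $k\ge1$, $n\ge2^k$ and every sequence of length $n$,

$$\|\hat P-Q\|_1^2\le2D(\hat P\|Q)\le\frac{(2^k-k-1)\log(n/2^k)+6\cdot2^k}{n}.$$

*Proof:* By the chain rule, $nD(\hat P\|Q)$ is the sum over the levels of the log-loss of $(q_c)$ minus $H(T^*)$. By (7) and convexity, the log-loss of $(q_c)$ at a level is at most $\sum_T\Lambda_T\tilde H(T)$. Apply Lemma 2(b) and Pinsker's inequality. ∎

For Pinsker's inequality to be nearly tight, $|\hat P/Q-1|$ must be nearly constant. Condition (3), in turn, asks for a perturbation that is spread evenly over the contexts. The following construction meets both demands.

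*Lemma 5:* Let $h\ge1$, $\mu\in[0,1)$ and $\alpha:=(1-\mu^2)/(2^h-1)$. Let $b(y):=(-1)^{y_h}$ on $\{0,1\}^h$. There is a strictly positive distribution $V$ on $\{0,1\}^h$ with $\mathbb E_Vb=\mu$ such that every prefix $y$ of length $j\le h$ satisfies

$$V(y)\operatorname{Var}_V(b\mid y)=\alpha(2^{h-j}-1),\tag{10}$$

where $V(y)$ is the probability of the prefix.

*Proof:* For a prefix $y$, let $u$ and $v$ be the masses of its extensions with $b=1$ and $b=-1$. The left side of (10) equals $\phi(u,v):=4uv/(u+v)$. We choose these masses recursively, starting with $(\frac{1+\mu}2,\frac{1-\mu}2)$ at the empty prefix.

Let $j\le h-2$. We must split a positive pair $(u,v)$ into two positive pairs on each of which $\phi$ equals $t:=\alpha(2^{h-j-1}-1)$. Note that $0<t<\phi(u,v)/2$. For $p\in[\frac12,1)$, consider

$$p'\longmapsto\phi(pu,p'v)-\phi\big((1-p)u,(1-p')v\big).$$

This function is strictly increasing on $[0,1]$, negative at $0$ and positive at $1$. Its unique zero therefore lies in $(0,1)$ and is continuous in $p$.

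At this zero, the two terms have a common value. It equals $\phi(u,v)/2$ when $p=\frac12$. It is at most $4(1-p)u$, so it tends to zero as $p\to1$. Hence it equals $t$ for some $p$, which gives the required split.

When $j=h-1$, split $(u,v)$ into $(u,0)$ and $(0,v)$. ∎

*Theorem 2 (Bounds on the Constant):* The inequalities (2) hold for all $k\ge2$. In particular, $\kappa_2=1$, $\kappa_3=2$, and $2^{k/2}-1\le\kappa_k<2^{k/2}$.

*Proof:* The Cauchy-Schwarz inequality, (5), and (3) with $T=T^*$ give $\|\nu\|_1^2\le\sum_c\mathcal E_c\le N_k$. This is the upper bound.

For the lower bound, write $k=r+h$ with $r\ge2$ and $h\ge1$. Write a symbol as $xy$, with $x\in\{0,1\}^r$ and $y\in\{0,1\}^h$. Take $V$ and $b$ from Lemma 5, and for $\tau>0$ set

$$W(xy):=2^{-r}V(y),\qquad\nu(xy):=\tau(-1)^{x_1+x_r}b(y)W(xy).\tag{11}$$

Then $\nu$ has sum zero and $\|\nu\|_1=\tau$. The distribution $W$ is a tree distribution with $S_\ell=\{\mathsf e\}$ for $\ell\le r$ and $S_\ell=\{0,1\}^{\ell-1-r}$ for $\ell>r$. By (4) and (10), $\xi_c$ changes sign when $x_1$ is flipped, and

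$$\mathcal E_c=\begin{cases}0,&\ell<r,\\ \tau^2\mu^2\,2^{-(r-1)},&\ell=r,\\ \tau^2\alpha\,2^{-r},&\ell>r.\end{cases}$$

By Remark 2, the triple is admissible if

$$\tau^2\mu^2\le2^{r-1}-1,\qquad\tau^2(1-\mu^2)\le(2^r-1)(2^h-1).\tag{12}$$

Choose $\tau$ and $\mu$ so that both are equalities. Then $\tau^2=2^k-2^{r-1}-2^h$, and $h=\lfloor(k-1)/2\rfloor$ gives (2) for $k\ge3$. For $k=2$, omit $y$ and take $b\equiv1$ and $\tau=1$.

The last assertion follows from $2^{\lfloor k/2\rfloor}+2^{\lfloor(k-1)/2\rfloor}\le\frac32\,2^{k/2}\le2\cdot2^{k/2}-1$. ∎

We can now prove the main result.

*Theorem 3 (Exact Asymptotics):* As $n/2^k\to\infty$, uniformly in $k\ge2$,

$$\Delta_{k,n}=(1+o(1))\,\kappa_k\sqrt{\frac{\log(n/2^k)}n},\qquad\mathsf R_{k,n}=(1+o(1))\,\kappa_k\sqrt{\frac{\log(n/2^k)}n}.$$

*Proof:* By Theorem 2, $\lambda^{-1/2}=o(\kappa_k\epsilon)$ uniformly in $k$. In view of (8), it suffices to show

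$$\mathsf R_{k,n}\ge(1-o(1))\kappa_k\epsilon,\qquad\Delta_{k,n}\le(1+o(1))\kappa_k\epsilon\tag{13}$$

along every sequence of pairs $(k,n)$ with $\lambda\to\infty$. Passing to subsequences, we may assume that $k\to\infty$ or that $k$ is fixed.

*Growing $k$.* Here $\kappa_k\sim2^{k/2}$, so Theorem 1 gives the upper bound in (13). For the lower bound, fix $h$ and use (11) with $\mu=0$ and $\tau^2=(2^{k-h}-1)(2^h-1)$. This choice satisfies (12). The distribution $V$ does not depend on $k$, and $\tau\le2^{k/2}$. After the merges of Remark 3, these triples are therefore $\gamma$-regular with $\gamma$ depending only on $h$. Lemma 4 gives

$$\liminf\frac{\mathsf R_{k,n}}{2^{k/2}\epsilon}\ge\rho\sqrt{1-2^{-h}}.$$

Now let $\rho\to1$ and $h\to\infty$.

*Fixed $k$.* The lower bound in (13) follows from Definition 3, Remark 3 and Lemma 4. For the upper bound, we extract admissible triples from sequences attaining $\Delta_{k,n}$. Constants may now depend on $k$, and $\log n=L+O(1)$.

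*Step 1: Reduction to one tree per level.* For $\mathbf T=(T_1,\dots,T_k)$, let $Q_{\mathbf T}$ be the tree distribution with parameters $\tilde\theta_a$. Expanding the product that defines $Q$ gives

$$Q=\sum_{\mathbf T}\Lambda_{\mathbf T}Q_{\mathbf T},\qquad\Lambda_{\mathbf T}:=\prod_\ell\Lambda_{T_\ell}.$$

Put $\delta(\mathbf T):=\sum_\ell\big(J(T_\ell)-\min_{U\in\mathcal T_{\ell-1}}J(U)\big)$. Then $\Lambda_{\mathbf T}\le Ce^{-\delta(\mathbf T)}$, and Lemma 1 gives

$$nD(\hat P\|Q_{\mathbf T})=\sum_\ell\big(\tilde H(T_\ell)-H(T^*)\big)\le\delta(\mathbf T)+CL.\tag{14}$$

By Pinsker's inequality, the tuples with $\delta(\mathbf T)>\sqrt L$ contribute $o(\epsilon)$ to $\sum_{\mathbf T}\Lambda_{\mathbf T}\|\hat P-Q_{\mathbf T}\|_1$. Hence some tuple $\mathbf S$ satisfies

$$\delta(\mathbf S)\le\sqrt L,\qquad\Delta_{k,n}\le\|\hat P-Q_{\mathbf S}\|_1+o(\epsilon).$$

By (14), $(\hat P-Q_{\mathbf S})/\epsilon$ is bounded. Passing to a further subsequence, we may assume that $\mathbf S$ is fixed, that the parameters of $Q_{\mathbf S}$ converge to those of a tree distribution $W$, and that $(\hat P-Q_{\mathbf S})/\epsilon\to\nu$. The limiting parameters lie in $[0,1]$, and $\hat P\to W$. It remains to prove that $\|\nu\|_1\le\kappa_k$.

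*Step 2: The limiting constraints.* Call a node $a$ below $S_\ell$ *degenerate* if $W_aw_a(1-w_a)=0$. Since

$$\sum_z\Big(\sqrt{\hat P(z)}-\sqrt{Q_{\mathbf S}(z)}\Big)^2\le D(\hat P\|Q_{\mathbf S})=O(\epsilon^2),$$

we have $\nu(z)=0$ whenever $W(z)=0$. It follows that $\xi_a=(1-w_a)\nu_a(1)-w_a\nu_a(0)$ vanishes at every degenerate node.

Now let $a$ be nondegenerate, and let $s=S_\ell(a)$. Then $n_a/n\to W_a$, both $\theta_a$ and $\theta_s$ tend to $w_a$, and $\tilde\theta_s-\theta_s=O(1/n)$. Moreover,

$$\frac{n_a}n(\theta_a-\tilde\theta_s)=\hat P_a(1)-\tilde\theta_s\hat P_a=\epsilon(\xi_a+o(1)).$$

Taylor's theorem gives $n_ad(\theta_a\|\theta_s)=\frac L2(\mathcal E_a+o(1))$.

Let $T\succeq S_\ell$, and pair each $s\in S_\ell$ with one leaf $a\in T$ below it. By Lemma 1, $R_a\le R_s+1$ for paired leaves, and $R_a\le\frac12\log n+1$ for the other leaves of $T$. Since $J(S_\ell)\le J(T)+\sqrt L$,

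$$H(S_\ell)-H(T)\le\sqrt L+R(T)-R(S_\ell)\le\tfrac L2(|T|-|S_\ell|)+o(L).$$

Insert (6), discard the nonnegative terms of the degenerate nodes, and divide by $L/2$. In the limit,

$$\sum_{a\in T\text{ nondegenerate}}\mathcal E_a\le|T|-|S_\ell|.\tag{15}$$

In particular, $\xi_s=0$ for all $s\in S_\ell$.

*Step 3: Removing degeneracy.* Fix $\rho\in(0,1)$. For $t\in(0,1)$, let $W^{(t)}$ be the tree distribution with parameters $(1-t)w_s+t/2$. By Remark 1, there is a $\nu^{(t)}$ with coefficients $\rho\xi_c$ relative to $W^{(t)}$, and $\nu^{(t)}\to\rho\nu$ as $t\to0$.

Consider (3) for the triple $(\mathbf S,W^{(t)},\nu^{(t)})$. When $T=S_\ell$, both sides are zero. For any other $T$, the left side tends to $\rho^2$ times the sum in (15), and this limit is strictly less than $|T|-|S_\ell|$. The triple is thus admissible for small $t$, so $\rho\|\nu\|_1\le\kappa_k$. Letting $\rho\to1$ completes the proof. ∎

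The frequency estimator has expected error at most $\lambda^{-1/2}$ on every i.i.d. source. By Theorem 3, the worst-case expected error of $\overline{\text{CTW}}$ exceeds this bound by a factor asymptotic to $2^{-k/2}\kappa_k\sqrt{\log\lambda}$.

In relative entropy, the constant has a closed form for all $k$.

*Corollary 1:* As $n/2^k\to\infty$, uniformly in $k\ge2$,

$$\max D(\hat P\|Q)=(1+o(1))\,\frac{2^k-k-1}{2n}\log\frac n{2^k},$$

where the maximum is over all sequences of length $n$.

*Proof:* Theorem 1 gives the upper bound. If $k\to\infty$, the lower bound follows from Theorem 3, Pinsker's inequality and $\kappa_k^2\sim N_k$.

For fixed $k$, let $W$ be uniform and let $S_\ell=\{\mathsf e\}$ for all $\ell$. Using Remark 1, choose $\nu$ so that $\mathcal E_c=1-2^{1-\ell}$ at level $\ell$, with $\xi_c$ of sign $(-1)^{c_1}$ for $\ell\ge2$. The triple is admissible by Remark 2, and $\sum_z\nu(z)^2/W(z)=N_k$ by (5).

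By Lemma 4 and $\mathbb E_P\|\hat P-P\|_1\le\lambda^{-1/2}$, there are sequences with $Q=W+o(\epsilon)$ and $\hat P=W+\rho\epsilon\nu+o(\epsilon)$. For these, Taylor's theorem gives $D(\hat P\|Q)=\frac12\rho^2\epsilon^2(N_k+o(1))$. Let $\rho\to1$. ∎

Uniformity in $k$ also determines the order of $\Delta_{k,n}$ at every sample size.

*Corollary 2:* With absolute implied constants, for all $k\ge2$ and $n\ge1$,

$$\Delta_{k,n}=\Theta\left(\sqrt{\frac{2^k}n\log\Big(1+\frac n{2^k}\Big)}\right).$$

*Proof:* Theorems 2 and 3 prove the claim for $\lambda\ge\lambda_1$, where $\lambda_1\ge2$ is an absolute constant. Since $\Delta_{k,n}\le2$, it remains to bound $\Delta_{k,n}$ below by a positive constant when $\lambda<\lambda_1$.

The marginal of $Q$ on the first $k'$ bits is the $\overline{\text{CTW}}$ estimate for the truncated symbols. Hence $\Delta_{k,n}\ge\Delta_{k',n}$ for $k'\le k$. If $n\ge4\lambda_1$, choose $2\le k'<k$ with $\lambda_1\le n/2^{k'}<2\lambda_1$, and apply the case already proved. Otherwise, a constant sequence gives $\Delta_{k,n}\ge\Delta_{1,n}\ge1/(n+1)>1/(4\lambda_1+1)$. ∎

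### A. Extensions to Other Priors

The proofs use only two properties of the prior at each depth: it sums to one, and $\log(1/\omega_T)\le B|T|$ for a constant $B$ independent of the depth. For any such family of priors, Theorem 1 holds with $6$ replaced by a constant depending on $B$, and the implied constants in Corollary 2 depend on $B$. Theorem 3 and Corollary 1 hold unchanged.

This covers the Bayesian context tree priors $\omega_T=(1-\beta)^{|T|-1}\beta^{|T\setminus T^*|}$ studied in [7], [8], for every fixed $\beta\in(0,1)$. No fixed choice of the mixing weight can therefore improve the leading term of the worst-case error.

## References

[1] F. Willems, Y. M. Shtarkov, and T. J. Tjalkens, "The context-tree weighting method: basic properties," *IEEE Transactions on Information Theory*, vol. 41, no. 3, pp. 653–664, 1995.

[2] R. Krichevsky and V. Trofimov, "The performance of universal encoding," *IEEE Transactions on Information Theory*, vol. 27, no. 2, pp. 199–207, 1981.

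[3] T. J. Tjalkens, F. Willems, and Y. M. Shtarkov, "Multi-alphabet universal coding using a binary decomposition context tree weighting algorithm," *Proc. 15th Symposium on Information Theory in the Benelux*, pp. 259–265, 1994.

[4] R. Begleiter and R. El-Yaniv, "Superior guarantees for sequential prediction and lossless compression via alphabet decomposition," *Journal of Machine Learning Research*, vol. 7, pp. 379–411, 2006.

[5] J. Veness, M. G. Bellemare, M. Hutter, A. Chua, and G. Desjardins, "Compress and control," *Proc. 29th AAAI Conference on Artificial Intelligence*, pp. 3016–3023, 2015.

[6] B. N. Vellambi and M. Hutter, "Convergence of binarized context-tree weighting for estimating distributions of stationary sources," *Proc. IEEE International Symposium on Information Theory*, pp. 731–735, 2018.

[7] I. Kontoyiannis, "Context-tree weighting and Bayesian context trees: Asymptotic and non-asymptotic justifications," arXiv:2211.02676.

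[8] I. Papageorgiou and I. Kontoyiannis, "Posterior representations for Bayesian context trees: Sampling, estimation and convergence," *Bayesian Analysis*, vol. 19, no. 2, pp. 501–529, 2024.

[9] Y. Yang, "Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation," *Biometrika*, vol. 92, no. 4, pp. 937–950, 2005.

[10] H. Leeb and B. M. Pötscher, "Sparse estimators and the oracle property, or the return of Hodges' estimator," *Journal of Econometrics*, vol. 142, no. 1, pp. 201–211, 2008.

[11] M. Girardi and W. Sweldens, "A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces," *Journal of Fourier Analysis and Applications*, vol. 3, no. 4, pp. 457–474, 1997.

[12] G. Leung and A. R. Barron, "Information theory and mixing least-squares regressions," *IEEE Transactions on Information Theory*, vol. 52, no. 8, pp. 3396–3410, 2006.
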